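# A note on the loss of the Lipschitzian term at points with empty limiting subdifferential

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how much of a Lipschitzian term $f$ is seen by first-order conditions for the constrained minimization of $f+\Phi$, at a point where the lower semicontinuous function $\Phi$ has empty limiting subdifferential. Horizon-based Fritz–John conditions lose $f$, and an approximate KKT (AKKT) condition was recently proposed in order to keep it. For smooth inequality constraints we show that the loss is unavoidable: the best necessary and the best sufficient conditions in terms of the gradients of $f$ and of the constraints are both free of $f$. We then find when AKKT loses $f$ too. Suppose that the constraints satisfy an error bound and that, at distance $r$ from an isolated singularity, $\|\nabla\Phi\|$ lies between multiples of regular profiles $a(r)$ and $b(r)$, with $\Phi$ within $O(rb(r))$ of its value at the singularity. If $\liminf_{r\downarrow0} b(ra(r))/a(r)=0$, then a local minimizer for one $f$ is an AKKT point for every $f$. This criterion on the profiles is sharp. For homogeneous singularities and linearly independent active constraints, such a point attracts an augmented Lagrangian method from an open set of initial points, for every smooth $f$. This requires a large initial penalty, moderate penalty increases, and subproblems solved along descent paths.

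## 1 Introduction

We consider the problem

$$\min_x\ f(x)+\Phi(x)\qquad\text{s.t.}\quad h(x)=0,\ \ g(x)\le0,\tag{P}$$

where $f:\mathbb R^n\to\mathbb R$ is locally Lipschitz, $h:\mathbb R^n\to\mathbb R^m$ and $g:\mathbb R^n\to\mathbb R^p$ are continuously differentiable, and $\Phi:\mathbb R^n\to\mathbb R\cup\{\infty\}$ is lower semicontinuous (l.s.c.). Our interest is in a feasible point $x^*$ at which $\Phi$ is finite and the limiting subdifferential $\partial\Phi(x^*)$ is empty.

No KKT multipliers exist at such a point. The Fritz–John conditions of Guo and Ye [13] reduce there to an inclusion involving the horizon subdifferential of $\Phi$, in which $f$ does not occur. Andreani, Chagas, da Rosa and Secchin [2] drew attention to this defect. For smooth $f$ and for $\Phi$ differentiable away from $x^*$, they proved that local minimizers satisfy a version of the AKKT condition of [4] whose formula does contain $f$. Related sequential conditions underlie the convergence theory of augmented Lagrangian (AL) methods for (P) [7, 10]; see [14] for a recent analysis.

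Two questions arise. Could a better pointwise condition contain $f$? And does the AKKT condition, in which $f$ appears, actually restrict $f$? We obtain the following answers.

- For inequality constraints and any l.s.c. $\Phi$ with $\partial\Phi(x^*)=\emptyset$, we identify the strongest necessary and the weakest sufficient condition that use $f$ and $g$ only through their gradients at $x^*$. Neither involves $f$ (Theorem 1 and Corollary 1).
- Let $\Phi$ be continuous, and continuously differentiable away from $x^*$. If $x^*$ is not a local minimizer of $\Phi$, then $\partial\Phi(x^*)=\emptyset$ exactly when every Lipschitzian term can be removed by a continuous change of variables tangent to the identity (Theorem 2).
- For constraints satisfying an error bound, we determine which two-sided growth bounds on $\nabla\Phi$ force a local minimizer for one $f$ to be an AKKT point for all $f$ (Theorems 3 and 4). For the bounds $r^{-\alpha}\lesssim\|\nabla\Phi\|\lesssim r^{-\beta}$, with $r=\|x-x^*\|$ and $0<\alpha<1$, this happens exactly when $\beta<\alpha/(1-\alpha)$. When $\|\nabla\Phi\|$ is comparable to a regular function of $r$, the critical growth is $\exp\big(O(\sqrt{\log(1/r)})\big)$.
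- Suppose that $\Phi$ is homogeneous of degree $q\in(0,1)$ about $x^*$ and smooth elsewhere, and that the linear independence constraint qualification (LICQ) holds. Then such a point attracts the AL method from an open set, for every smooth $f$. Here the initial penalty is large, it grows by a factor smaller than $2/q$, and the inner solver follows descent paths (Theorem 5).

The theorems of [2] are not contradicted. Our results delimit what their sequential condition can certify. In smooth optimization, AKKT points that are not KKT points are known to arise from degenerate constraints [5]. Here they arise with a single linear constraint, even when the objective is linear and nonconstant on the feasible set. To our knowledge, neither this phenomenon nor its threshold has been described before.

Section 3.1 adapts classical ideas. Testing a condition against all data with prescribed gradients is in the spirit of Gould and Tolle [12], and the conditions obtained are of Dubovitskii–Milyutin type [11]. Theorem 2 is a counterpart, for infinite gradients, of the Kuiper–Kuo theorem on sufficiency of jets [15] and its converse [6].

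Section 2 collects the tools and a motivating example, Section 3 contains the results, and Section 4 concludes.

**Notation** The norm is Euclidean, and $B(x,r)$ and $B[x,r]$ are the open and closed balls. We set $c(x):=\|(h(x),g(x)_+)\|$ and $\Omega:=\{x\mid c(x)=0\}$. After translations, we assume throughout that
$$x^*=0\in\Omega,\qquad \Phi(0)=0,\qquad f(0)=0 .$$
A *Lipschitzian term* is a locally Lipschitz function vanishing at $0$. We say that $0$ is a local minimizer, or an AKKT point, *for $f$* when it has that property in (P) with the term $f$.

## 2 Mathematical background

### 2.1 Tools from variational analysis

We use the regular, limiting and horizon subdifferentials $\widehat\partial$, $\partial$ and $\partial^\infty$ of [16, Definition 8.3], and the subderivative
$$\mathrm d\Phi(0)(d):=\liminf_{t\downarrow0,\ d'\to d}\Phi(td')/t .$$
We need two standard facts.

- If $x$ is a local minimizer of $f+\Phi$ with $\Phi(x)$ finite and $f$ locally Lipschitz, then $0\in\partial f(x)+\partial\Phi(x)$ [16, Theorem 10.1, Exercise 10.10].
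- If $x^k\to x$, $\Phi(x^k)\to\Phi(x)$ and $v^k\in\partial\Phi(x^k)$ converges to $v$, then $v\in\partial\Phi(x)$ [16, Proposition 8.7].

The first lemma is a form of the decrease principle [9], and the second is a simple consequence of it.

**Lemma 1.** *Let $\Phi(x)$ be finite and $r,\sigma>0$. Suppose that $\|v\|>\sigma$ whenever $v\in\partial\Phi(z)$, $z\in B(x,r)$ and $\Phi(z)\le\Phi(x)$. Then $\min_{B[x,r]}\Phi\le\Phi(x)-\sigma r$.*

*Proof.* Let $z$ minimize $\Phi+\sigma\|\cdot-x\|$ on $B[x,r]$, so that $\Phi(z)+\sigma\|z-x\|\le\Phi(x)$. If $z$ were interior, $\partial\Phi(z)$ would contain a vector of norm at most $\sigma$. Hence $\|z-x\|=r$. □

**Lemma 2.** *If $\partial\Phi(0)=\emptyset$, then $\mathrm d\Phi(0)$ takes only the values $\pm\infty$.*

*Proof.* Let $s(r):=\inf\{\|v\|\mid v\in\partial\Phi(z),\ \|z\|\le r,\ \Phi(z)\le r\}$. Lower semicontinuity and the second fact above give $s(r)\to\infty$ as $r\downarrow0$.

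Suppose that $\mathrm d\Phi(0)(d)<\infty$. Then there are $C\ge0$, $t_k\downarrow0$ and $d^k\to d$ with $\Phi(t_kd^k)\le Ct_k$. Choose $\sigma_k\to\infty$ such that $1\le\sigma_k<s(t_k(\|d^k\|+1+C))$ for large $k$. Lemma 1 on $B[t_kd^k,t_k\sigma_k^{-1/2}]$ yields points $z^k$ with $z^k/t_k\to d$ and $\Phi(z^k)/t_k\le C-\sigma_k^{1/2}$. Thus $\mathrm d\Phi(0)(d)=-\infty$. □

### 2.2 Optimality conditions for (P)

If $0$ is a local minimizer and $\partial\Phi(0)=\emptyset$, then by [13] and [2, Theorem 2] there is $(\lambda,\mu)\ne0$, with $\mu\ge0$ and $\mu^Tg(0)=0$, such that

$$0\in\partial^\infty\Phi(0)+\nabla h(0)\lambda+\nabla g(0)\mu.\tag{1}$$

**Definition 1** ([2, Definition 2]). *The origin is an* AKKT point *if there are $x^k\to0$ with $x^k\neq0$, multipliers $\lambda^k\in\mathbb R^m$ and $\mu^k\in\mathbb R^p_+$, and $\varepsilon_k\downarrow0$ such that*
$$\operatorname{dist}\big(0,\ \partial f(x^k)+\partial\Phi(x^k)+\nabla h(x^k)\lambda^k+\nabla g(x^k)\mu^k\big)\le\varepsilon_k,$$
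*$\|(h(x^k),g(x^k)_+)\|_\infty\le\varepsilon_k$, and $\mu^k_j=0$ whenever $g_j(x^k)\le-\varepsilon_k$.*

Some results use the following error bound, which holds for linear constraints and under the Mangasarian–Fromovitz condition.

**(EB)** There is $\kappa_0$ such that $\operatorname{dist}(x,\Omega)\le\kappa_0c(x)$ for all $x$ near $0$.

**Example 1.** Let $x=(y,z)\in\mathbb R^2$, $h(x)=z$, $p=0$ and $\Phi(x)=z\|x\|^{-1/2}$. Away from the origin, the partial derivatives of $\Phi$ are
$$\Phi_y=-\frac{yz}{2\|x\|^{5/2}},\qquad \Phi_z=\frac{2y^2+z^2}{2\|x\|^{5/2}}.$$
Since $\Phi_z\to\infty$ and $\Phi(0,z)/|z|\to-\infty$ as $z\uparrow0$, we have $\partial\Phi(0)=\emptyset$. On the feasible line $\Phi$ vanishes, so for smooth $f$ the origin can be a local minimizer only if $f_y(0)=0$.

However, $\Phi_y$ takes every value in $[-\frac14r^{-1/2},\frac14r^{-1/2}]$ on the circle of radius $r$. Hence there are nonzero $x^k\to0$ with $\Phi_y(x^k)=-f_y(0)$. With $\lambda^k=-(f+\Phi)_z(x^k)$, we see that the origin is an AKKT point for every smooth $f$, including $f(x)=y$.

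## 3 The Lipschitzian term under an empty limiting subdifferential

We treat pointwise conditions first, then AKKT, and finally the AL method.

### 3.1 Pointwise conditions

Let $m=0$, $p\geq1$ and $g(0)=0$; inactive constraints play no local role. Define
$$\mathcal D:=\{d\mid \mathrm d\Phi(0)(d)=-\infty\},\quad K_<:=\{d\mid\nabla g(0)^Td<0\},\quad K_\le:=\{d\mid\nabla g(0)^Td\le0\},$$
where the inequalities are componentwise.

**Theorem 1.** *Suppose that $\partial\Phi(0)=\emptyset$.*

*(i) If $\mathcal D\cap K_<\ne\emptyset$, then $0$ is a local minimizer for no Lipschitzian term.*

*(ii) If $\mathcal D\cap K_\le$ contains no nonzero vector, then $0$ is a strict local minimizer for every Lipschitzian term.*

*(iii) In the remaining case, there is a $C^1$ function $\theta\ge0$ with $\theta(0)=0$ and $\nabla\theta(0)=0$ that has the following property. Under the constraints $g_j+\theta\le0$, the origin is a strict local minimizer for every Lipschitzian term. Under the constraints $g_j-\theta\le0$, it is a local minimizer for none.*

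*Proof.* A nonzero $d\in\mathcal D$ provides points with
$$x^k\to0,\qquad x^k/\|x^k\|\to d/\|d\|,\qquad \Phi(x^k)/\|x^k\|\to-\infty.\tag{2}$$
For every Lipschitzian term, $(f+\Phi)(x^k)<0$ for large $k$. If $d\in K_<$, these points are eventually feasible. This proves (i).

By Lemma 2, if nonzero points $x^k\to0$ satisfy $\sup_k\Phi(x^k)/\|x^k\|<\infty$, then every accumulation point of $x^k/\|x^k\|$ lies in $\mathcal D$. For feasible points it also lies in $K_\le$. Under the hypothesis of (ii), it follows that $\Phi(x)/\|x\|\to\infty$ as $x\to0$ in $\Omega\setminus\{0\}$, which proves (ii).

For (iii), put $g_{\max}:=\max_jg_j$. Since $\mathcal D\cap K_<=\emptyset$, the same argument gives a strictly decreasing sequence $r_i\to0$ such that
$$0<\|x\|\le r_i\ \text{ and }\ g_{\max}(x)\le-\|x\|/i\quad\Longrightarrow\quad\Phi(x)>i\|x\|.$$
Take also a nonzero $d\in\mathcal D\cap K_\le$ and points $x^k$ as in (2). Then $\eta_k:=g_{\max}(x^k)_+/\|x^k\|\to0$.

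Choose a continuous nondecreasing function $\omega$ with $\omega(0)=0$, with $\omega\ge1/i$ on $[r_{i+1},r_i]$ for all $i$, and with $\omega(\|x^k\|)\ge\eta_k$ for all $k$. Set
$$\theta(x):=\int_0^{2\|x\|}\omega(t)\,dt\ \ge\ \|x\|\,\omega(\|x\|).$$
This function is $C^1$, and $\nabla\theta(0)=0$. On the set $\{g_{\max}+\theta\le0\}$ we have $\Phi(x)/\|x\|\to\infty$ as $x\to0$. The set $\{g_{\max}-\theta\le0\}$ contains every $x^k$. Both assertions follow. □

A *gradient test* is a property of the vectors $\nabla f(0),\nabla g_1(0),\dots,\nabla g_p(0)$. It may depend on $\Phi$ in any way. Since the perturbations in (iii) preserve these vectors, we obtain the following.

**Corollary 1.** *Let $\partial\Phi(0)=\emptyset$. Among gradient tests valid for all $C^1$ functions $f$ and $g$ with $g(0)=0$, the strongest necessary condition for local minimality is $\mathcal D\cap K_<=\emptyset$. The weakest sufficient condition is $\mathcal D\cap K_\le\subset\{0\}$.*

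In particular, $\mathcal D\cap K_<=\emptyset$ implies (1), and no improvement of (1) within this class can restore $f$.

**Remark 1.** Equality constraints behave differently. Let $\Phi(y,z)=-|z|^{1/2}$, so that $\partial\Phi(0)=\emptyset$, and let $\nabla h(0)=(0,1)$. Since $\Phi\le0$, if $0$ is a local minimizer of (P), it also minimizes $f$ locally on $\{h=0\}$. Thus $f_y(0)=0$ is a necessary gradient test, and it involves $f$. The singularity of this $\Phi$ is not isolated.

For isolated singularities, $f$ can be removed altogether.

**Theorem 2.** *Let $\Phi$ be continuous near $0$ and $C^1$ on a punctured neighborhood of $0$. Suppose that $0$ is not a local minimizer of $\Phi$. The following are equivalent.*

*(a) $\partial\Phi(0)=\emptyset$.*

*(b) For every Lipschitzian term $f$, there is a homeomorphism $\psi$ between neighborhoods of $0$ with $\psi(0)=0$ and $(f+\Phi)\circ\psi=\Phi$.*

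*(c) Statement (b) holds with $\psi(x)=x+o(\|x\|)$.*

*Proof.* (a)⇒(c). We have $\sigma(r):=\inf_{0<\|x\|\le r}\|\nabla\Phi(x)\|\to\infty$ as $r\downarrow0$. Let $L>0$ be a Lipschitz constant of $f$ near $0$, and fix a small $r_0$ with $\sigma(r_0)\ge12L$. A partition of unity gives a smooth vector field $X$ on $B(0,r_0)\setminus\{0\}$ with $\|X\|\le1$ and $\nabla\Phi^TX\ge\|\nabla\Phi\|/2$. Denote its flow by $\phi_t$.

For $0<\|x\|<r_0/2$, the point $\phi_t(x)$ is defined for $|t|\le\|x\|/2$. On this interval, $t\mapsto(f+\Phi)(\phi_t(x))$ increases at a rate of at least
$$\sigma(2\|x\|)/2-L\ge\sigma(2\|x\|)/3.$$
At $t=0$, its value differs from $\Phi(x)$ by at most $L\|x\|$. It therefore equals $\Phi(x)$ at a unique time $t(x)$, and
$$|t(x)|\le3L\|x\|/\sigma(2\|x\|)\le\|x\|/4.$$
Uniqueness makes $t(\cdot)$ continuous.

Put $\psi(x):=\phi_{t(x)}(x)$ and $\psi(0):=0$. Then $\psi$ is continuous, vanishes only at $0$, and satisfies $\psi(x)=x+o(\|x\|)$ and $(f+\Phi)\circ\psi=\Phi$. If $\psi(x)=\psi(x')\neq0$, then $x$ and $x'$ lie on one trajectory and $\Phi(x)=\Phi(x')$. Since $\Phi$ is strictly increasing along trajectories, $x=x'$. Invariance of domain now gives (c).

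The implication (c)⇒(b) is trivial.

(b)⇒(a). If $\widehat\partial\Phi(0)\ne\emptyset$, then $0$ is a local minimizer of $L\|\cdot\|+\Phi$ for large $L$. By (b), it is a local minimizer of $\Phi$, which was excluded. So if (a) fails, there are nonzero $x^k\to0$ with $\{\nabla\Phi(x^k)\}$ bounded.

Pass to a subsequence and choose disjoint balls $B(x^k,\delta_k)$, with $\delta_k<\|x^k\|/2$, on which $\nabla\Phi$ is uniformly bounded. Let $\chi$ be a smooth function with compact support in $B(0,1)$ that equals $1$ near $0$. Then
$$f(x):=\sum_k\chi\big((x-x^k)/\delta_k\big)\big(\Phi(x^k)-\Phi(x)\big)$$
is a Lipschitzian term, and $f+\Phi$ is constant on open sets arbitrarily close to $0$. By (b), the same is true of $\Phi$, and hence of $\Phi(x)+tx_1$ for every $t\in\mathbb R$. The open sets belonging to different values of $t$ are disjoint. This is impossible, since there are uncountably many of them. □

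Suppose that (a) holds, and let $\psi_0$ and $\psi$ correspond to $f_0$ and $f$ as in (c). The map $T:=\psi_0\circ\psi^{-1}$ satisfies $(f_0+\Phi)\circ T=f+\Phi$. Hence, if $0$ is a local minimizer for $f_0$, it is one for $f$ under the constraints $h\circ T=0$ and $g\circ T\le0$. These constraints are continuous, and they are differentiable at $0$ with unchanged gradients. In this wider class of constraints, gradient tests therefore cannot involve $f$ even when equalities are present.

### 3.2 Approximate optimality

The AKKT condition uses the constraints on a whole neighborhood, so Section 3.1 does not apply to it. We show that its content is governed by the growth of $\nabla\Phi$.

A *pair of profiles* consists of nonincreasing functions $1\le a\le b$ on an interval $(0,r_0]$ such that $a$ is $C^1$, $a(r)\to\infty$ as $r\downarrow0$, and
$$-ra'(r)\le\nu\,a(r),\qquad b(r/2)\le C_b\,b(r)$$
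for some constants $\nu\in(0,1)$ and $C_b$. In particular, $ra(r)\to0$.

**Definition 2.** *The class $\mathcal S(a,b)$ consists of the functions $\Phi$ that are continuous at $0$, differentiable on a punctured neighborhood of $0$, have $\partial\Phi(0)=\emptyset$, and satisfy there, for some $C>0$,*
$$C^{-1}a(\|x\|)\le\|\nabla\Phi(x)\|\le C\,b(\|x\|),\qquad|\Phi(x)|\le C\|x\|\,b(\|x\|).\tag{3}$$

When $b=a$ or $b(r)=r^{-\beta}$, the last bound is redundant. It follows by integration along rays or, for $\beta\ge1$, from continuity.

The decisive quantity is
$$\ell(\Lambda):=\liminf_{r\downarrow0}\frac{b(\Lambda\,r\,a(r))}{a(r)}\quad(\Lambda>0),\qquad\ell(\infty):=\inf_{\Lambda>0}\ell(\Lambda).$$
The function $\ell$ is nonincreasing and $\ell(\Lambda/2)\le C_b\ell(\Lambda)$. Thus $\ell(1)=0$ implies $\ell\equiv0$.

**Theorem 3.** *Let $\Phi\in\mathcal S(a,b)$, assume (EB), and suppose that $0$ is a local minimizer for some Lipschitzian term $f_0$.*

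*(i) If $\ell(1)=0$, then $0$ is an AKKT point for every Lipschitzian term $f$.*

*(ii) If $\ell(\infty)=0$, there is $\varepsilon>0$ such that $0$ is an AKKT point for every Lipschitzian term $f$ with $|f(x)-f_0(x)|\le\varepsilon\|x\|$ near $0$.*

*Moreover, let $f$ be as in (i) or (ii), and let $\pi:\mathbb R_+\to\mathbb R_+$ be convex and vanish only at $0$. Then there are $\rho_k\to\infty$ and infeasible local minimizers $x^k$ of $f+\Phi+\rho_k\,\pi\circ c$ such that $x^k\to0$, $\Phi(x^k)\to0$ and $\rho_k\pi(c(x^k))\to0$.*

*Proof.* Put $F_0:=f_0+\Phi$, and let $L_0$ be a Lipschitz constant of $f_0$ near $0$. Take $C_1>0$ with $c(x)\le C_1\|x\|$ near $0$. We show that the penalized function has a well near $0$ that is deeper than the surrounding barrier.

*The well.* For small $r$, every limiting subgradient of $\Phi$ at a point of $B(0,r)$ has norm at least $a(r)/C$. Apply Lemma 1 with $x=0$ and $\sigma=a(r)/(2C)$. Since $a(r)\to\infty$, we obtain, with $\kappa:=1/(4C)$,
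$$\min_{B[0,r]}F_0\le-\kappa\,r\,a(r)\quad\text{for all small }r.\tag{4}$$

*The barrier.* Let $x\ne0$ be small, let $x'$ be a nearest point of $\Omega$, and put $t:=\|x-x'\|$. Then $\|x'\|\le2\|x\|$, so $F_0(x')\ge0$. If $t\le\|x\|/2$, the mean value theorem and (3) give
$$F_0(x)\ge-\big(CC_b\,b(\|x\|)+L_0\big)t.$$
If $t>\|x\|/2$, the last bound in (3) gives $F_0(x)\ge-2\big(C\,b(\|x\|)+L_0\big)t$. By (EB) and $b\ge1$, there is $C_2>0$ such that
$$F_0(x)\ge-C_2\,b(\|x\|)\,c(x)\quad\text{for all small }x\ne0.\tag{5}$$

*Choice of scales.* Put $\eta:=\kappa/(8C_1C_2)$. In case (i), take $L>0$ with $|f-f_0|\le L\|\cdot\|$ near $0$, and set $\Lambda:=\kappa/(8L)$. In case (ii), take $\Lambda$ with $\ell(\Lambda)<\eta$, and set $L:=\varepsilon:=\kappa/(8\Lambda)$.

In both cases $L\Lambda=\kappa/8$, and there are arbitrarily small $r$ for which $\delta:=\Lambda ra(r)$ satisfies $b(\delta)\le\eta\,a(r)$. For such an $r$, small enough that $r<\delta$ and all the preceding estimates apply, define
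$$E:=\kappa\,ra(r),\qquad\rho:=\frac{E}{2\pi(C_1r)},\qquad Q:=f+\Phi+\rho\,\pi\circ c .$$

*Comparison.* On $B[0,\delta]$ we have $|f-f_0|\le L\delta=E/8$. At a minimizer in (4) we have $c\le C_1r$, and therefore
$$\min_{B[0,\delta]}Q\le E/8-E+E/2=-3E/8.$$
Now let $\|x\|=\delta$, and put $s:=c(x)/(C_1r)$. By (5) and the choice of $\eta$, we have $F_0(x)\ge-sE/8$. If $s\le1$, then $Q(x)\ge-E/4$. If $s>1$, convexity gives $\rho\pi(c(x))\ge sE/2$, so $Q(x)\ge-E/8$.

Every minimizer of $Q$ on $B[0,\delta]$ is therefore interior. It is also infeasible, because $Q\ge-E/8$ on $\Omega\cap B[0,\delta]$.

*Passage to the limit.* Let $r\downarrow0$ through admissible values, and denote the corresponding minimizers by $x^k$. Then $\delta\to0$, so $x^k\to0$ and $\Phi(x^k)\to0$. Since $\pi(C_1r)\le C_1r\pi(1)$ for small $r$, we have $\rho_k\to\infty$. The inequality $Q(x^k)<0$ gives $\rho_k\pi(c(x^k))\to0$.

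Finally, take $\pi(t)=t^2/2$. Local minimality of $x^k$ yields Definition 1 with $\lambda^k=\rho_kh(x^k)$ and $\mu^k=\rho_kg(x^k)_+$. □

The AKKT sequences just constructed have convergent function values, as required in [10]. They also satisfy the complementarity condition of [5], and their multipliers have the signs of the constraint violations, as in [3]. Adding these requirements to Definition 1 would therefore not restore $f$.

Both hypotheses on $\ell$ are sharp.

**Theorem 4.** *Let $n\ge2$, write $x=(y,z)\in\mathbb R^{n-1}\times\mathbb R$, and consider the single constraint $z=0$.*

*(i) If $\ell(1)>0$, there are a constant $M$ and a function $\Phi\in\mathcal S(a,b)$, vanishing on $\Omega$ near $0$, such that AKKT at $0$ for a $C^1$ term $f$ implies $\|\nabla_yf(0)\|\le M$.*

*(ii) If $\ell(\infty)>0$, then $\Phi$ can be chosen so that AKKT at $0$ for a $C^1$ term $f$ is equivalent to $\nabla_yf(0)=0$.*

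In both cases, $0$ is a local minimizer for $f_0=0$.

*Proof.* Put $\nu':=(1-\nu)/2$. We first choose a nonincreasing $C^1$ function $w\ge1$ with $-rw'\le\nu'w$, and a constant $\epsilon>0$, such that $\phi(r):=r\,w(r)a(r)$ satisfies
$$b(\phi(r))\ge\epsilon\,a(r)\quad\text{for all small }r.\tag{6}$$
In case (i), take $w\equiv1$.

In case (ii), fix $0<\epsilon<\ell(\infty)$. Choose a decreasing sequence $r_j\to0$ such that $b(jra(r))\ge\epsilon a(r)$ for $r\le r_j$. Let $w=1$ on $[r_2,r_0]$. For $j\ge2$, let $w$ rise smoothly from $j-1$ to $j$ as $r$ decreases from $r_j$ to $r_{j+1}$. Taking the ratios $r_j/r_{j+1}$ large enough, we can arrange $-rw'\le\nu'$. Then (6) holds, and $w(r)\to\infty$ as $r\downarrow0$.

In both cases, $\phi(r)\ge r$ and $r\phi'(r)/\phi(r)\ge\nu'$, so $\phi$ is increasing and tends to $0$ with $r$. For small $x\ne0$, the equation
$$Y+Z=1,\qquad Y:=\frac{\|y\|^2}{\phi(R)^2},\quad Z:=\frac{z^2}{R^2},$$
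has a unique solution $R=R(x)>0$. This solution is $C^1$ and satisfies $R\le\|x\|\le\phi(R)$. Define
$$\Phi(x):=z\,a(R(x))$$
on a small closed ball, with $\Phi(0):=0$ and $\Phi:=\infty$ outside the ball.

Let $W:=Z+YR\phi'(R)/\phi(R)$, so that $W\ge\max\{Z,\nu'\}$. Implicit differentiation gives
$$R_z=\frac z{RW},\qquad\nabla_yR=\frac{R\,y}{\phi(R)^2W}.$$
Using $|z|\le R$ and $\|y\|\le\phi(R)$, we obtain
$$\Phi_z=a(R)+Ra'(R)\frac ZW\in\big[(1-\nu)a(R),\,a(R)\big],\qquad\|\nabla_y\Phi\|\le\frac{\nu}{\nu'\,w(R)}.\tag{7}$$
By monotonicity and (6),
$$a(\|x\|)\le a(R)\le b(\phi(R))/\epsilon\le b(\|x\|)/\epsilon,$$
so (3) holds. The bound $|\Phi|\le Ra(R)$ gives continuity at $0$. Since $\Phi(0,z)=z\,a(|z|)$, we have $\widehat\partial\Phi(0)=\emptyset$, and (7) then gives $\partial\Phi(0)=\emptyset$. Thus $\Phi\in\mathcal S(a,b)$.

The multiplier absorbs the $z$-component in Definition 1. Hence AKKT means that $\nabla_yf(x^k)+\nabla_y\Phi(x^k)\to0$ along some sequence of nonzero points $x^k\to0$. Both assertions now follow from (7), with $M=\nu/\nu'$. □

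Theorems 3 and 4 divide the pairs of profiles into three regimes. They describe classes of functions, not each individual $\Phi$.

| Regime | Condition | Content of AKKT on $\mathcal S(a,b)$, under the hypotheses of Theorem 3 |
|---|---|---|
| I | $\ell(1)=0$ | It never restricts $f$. |
| II | $\ell(1)>0=\ell(\infty)$ | It can restrict $f$, but it accepts all small perturbations of $f_0$. |
| III | $\ell(\infty)>0$ | It can give the exact first-order condition. |

**Corollary 2.** *(i) Let $a(r)=r^{-\alpha}$ and $b(r)=r^{-\beta}$, with $0<\alpha<1$ and $\beta\ge\alpha$. Regimes I, II and III occur when $\beta$ is, respectively, smaller than, equal to, and larger than $\alpha/(1-\alpha)$.*

*(ii) Let $b=a$. If*
$$\limsup_{r\downarrow0}\frac{\log a(r)}{\sqrt{\log(1/r)}}=\infty,$$
*then regime I occurs. For $a(r)=\exp\big(A\sqrt{\log(1/r)}\big)$ with any $A>0$, regime III occurs.*

*Proof.* For (i), note that $b(\Lambda ra(r))/a(r)=\Lambda^{-\beta}r^{\alpha-\beta(1-\alpha)}$.

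For (ii), put $u(t):=\log a(e^{-t})$, so that $0\le u'\le\nu$ and $u(t)\to\infty$. Suppose that $\ell(1)>0$. Then there are $A'>0$ and a large $t_0$ such that $u(t)\ge1$ and $u(t)-u(t-u(t))\le A'$ for $t\ge t_0$. Consequently,
$$u(t)^2-u(t-u(t))^2\le2A'u(t).$$
This says that $v(t):=u(t)^2-2A't$ satisfies $v(t)\le v(t-u(t))$. Starting from any $t\ge t_0$, finitely many iterations of $t\mapsto t-u(t)$ lead into $[t_0-u(t_0),t_0]$. Hence $v$ is bounded above, and $u(t)=O(\sqrt t)$. This proves the first assertion.

For $u(t)=A\sqrt t$, we have $u(t-u(t)-\log\Lambda)-u(t)\to-A^2/2$. Thus $\ell\equiv e^{-A^2/2}$. □

Part (i) covers every continuous semialgebraic $\Phi$ that is $C^1$ off the origin and has $\partial\Phi(0)=\emptyset$. Indeed, the minimum and maximum of $\|\nabla\Phi\|$ on the sphere of radius $r$ are then asymptotic to multiples of powers $r^{-\alpha}$ and $r^{-\beta}$ with $0<\alpha\le\beta$. Lemma 1 and continuity force $\alpha<1$.

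Similarly, let $\Phi$ be positively homogeneous of degree $q\in(0,1)$ and $C^1$ off the origin, with $\partial\Phi(0)=\emptyset$. Then $\nabla\Phi$ has no zeros, so $\alpha=\beta=1-q$. *All such functions fall in regime I.*

**Remark 2.** The hypothesis (EB) cannot be dropped from Theorem 3. In Example 1, describe the same feasible line by the $C^1$ constraint $h=\Phi^3$. AKKT for $f(x)=y$ would then require $(1,0)+s_k\nabla\Phi(x^k)\to0$ for some scalars $s_k$. This is impossible because $|\Phi_y|\le\Phi_z/2$. Here the degenerate description of the feasible set gives the more informative condition.

The sequences in Theorem 3 are infeasible, which suggests a remedy. Call a local minimizer *sharp* if $f+\Phi\ge\epsilon\|\cdot\|$ on $\Omega$ near $0$, for some $\epsilon>0$. The following statement uses a standard argument from the theory of error bounds.

**Proposition 1.** *Assume (EB), and let $\Phi$ be locally Lipschitz on a punctured neighborhood of $0$. If $0$ is a local minimizer that is not sharp, then Definition 1 holds with feasible points $x^k$.*

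*Proof.* Take $y^k\to0$ in $\Omega\setminus\{0\}$ and $\eta_k\downarrow0$ with $(f+\Phi)(y^k)<\eta_k\|y^k\|$. Let $x^k$ minimize $f+\Phi+2\eta_k\|\cdot-y^k\|$ on $\Omega\cap B[y^k,\|y^k\|/2]$. Since $f+\Phi\ge0$ on this set for large $k$, the point $x^k$ is interior to the ball.

The function being minimized is Lipschitz near $x^k$. By (EB) and exact penalization [8, Proposition 2.4.3], $x^k$ becomes an unconstrained local minimizer once a multiple of $\sum_i|h_i|+\sum_j(g_j)_+$ is added. The sum rule gives multipliers with residual at most $2\eta_k$, and with $\mu_j^k=0$ whenever $g_j(x^k)<0$. □

In Example 1, the origin is never a sharp minimizer for a smooth $f$, and Proposition 1 recovers the condition $f_y(0)=0$.

### 3.3 Consequences for an augmented Lagrangian method

Theorem 3 shows that penalty subproblems have local minimizers converging to the singular point. For homogeneous singularities, we now prove that a warm-started method actually follows them. We use the safeguarded method of [1], studied for (P) in [2, 7], with
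$$\mathcal L(x,\bar\lambda,\bar\mu,\rho):=f(x)+\Phi(x)+\frac\rho2\Big(\|h(x)+\bar\lambda/\rho\|^2+\|(g(x)+\bar\mu/\rho)_+\|^2\Big).$$

**Algorithm 1.** Fix $\tau\in[0,1)$, $\gamma>1$, tolerances $\varepsilon_k\downarrow0$, a bounded set $\mathcal M\subset\mathbb R^m\times\mathbb R^p_+$, a penalty $\rho_1>0$ and a point $x^0$. For $k=1,2,\dots$:

**Step 1.** Select $(\bar\lambda^k,\bar\mu^k)\in\mathcal M$, and put $\mathcal L_k:=\mathcal L(\cdot,\bar\lambda^k,\bar\mu^k,\rho_k)$.

**Step 2.** Find $x^k$ with $\operatorname{dist}(0,\partial\mathcal L_k(x^k))\le\varepsilon_k$.

**Step 3.** Put $\Delta_k:=\|(h(x^k),\min\{-g(x^k),\bar\mu^k/\rho_k\})\|_\infty$. If $k=1$ or $\Delta_k\le\tau\Delta_{k-1}$, set $\rho_{k+1}:=\rho_k$. Otherwise set $\rho_{k+1}:=\gamma\rho_k$.

We impose one requirement on the inner solver.

**(H)** For each $k$, a continuous path joins $x^{k-1}$ to $x^k$ within $\{x\mid\mathcal L_k(x)\le\mathcal L_k(x^{k-1})\}$.

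This holds for any method started at $x^{k-1}$ along whose steps $\mathcal L_k$ does not increase, such as a line search that does not pass the first local minimizer.

**Theorem 5.** *Let $\Phi$ be positively homogeneous of degree $q\in(0,1)$ and $C^1$ on $\mathbb R^n\setminus\{0\}$, with $\partial\Phi(0)=\emptyset$. Suppose that LICQ holds at $0$, and that $0$ is a local minimizer for some Lipschitzian term. Let $f$ be any $C^1$ term, and let $1<\gamma<2/q$. Then, for every sufficiently large $\rho_1$, there is a nonempty open set of initial points from which every run of Algorithm 1 satisfying (H) converges to $0$.*

*Proof.* Inactive constraints vanish from $\mathcal L$ near $0$ once $\rho$ is large, so we ignore them. Let $H$ and $J$ be the Jacobians of $h$ and $g$ at $0$, and put
$$c_0(\xi):=\|(H\xi,(J\xi)_+)\|,\qquad G(\xi):=\Phi(\xi)+\tfrac12c_0(\xi)^2.$$

By LICQ, $\{c_0=0\}$ is the tangent cone to $\Omega$ at $0$. Local minimality and $q<1$ imply that $\Phi\ge0$ on this cone. LICQ also provides, for each $\xi$, a point $\xi'$ with
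$$H\xi'=0,\qquad J\xi'=J\xi-(J\xi)_+,\qquad\|\xi'-\xi\|\le C\,c_0(\xi).$$
In particular, $\Phi(\xi')\ge0$. Recall that $\|\nabla\Phi(\xi)\|$ is comparable to $\|\xi\|^{q-1}$.

*Claim 1: the set $\{G\le-\epsilon\}$ is compact for every $\epsilon>0$.*

If $G(\xi)<0$, then $c_0(\xi)=O(\|\xi\|^{q/2})$. For large $\|\xi\|$, the segment $[\xi,\xi']$ therefore stays outside $B(0,\|\xi\|/2)$, and $\Phi(\xi)\ge-C'\|\xi\|^{q-1}c_0(\xi)$. Hence $G(\xi)\ge-\frac12C'^2\|\xi\|^{2q-2}$, which tends to $0$ as $\|\xi\|\to\infty$.

*Claim 2: there is $\epsilon_0>0$ such that $c_0(\xi)^2\ge\epsilon_0$ at every critical point $\xi\ne0$ of $G$.*

At such a point, $\nabla\Phi(\xi)=-H^TH\xi-J^T(J\xi)_+$. Using Euler's identity, we obtain
$$\Phi(\xi)=-c_0(\xi)^2/q,\qquad\nabla\Phi(\xi)^T(\xi'-\xi)=c_0(\xi)^2,\qquad\|\xi\|^{q-1}=O(c_0(\xi)).\tag{8}$$
In particular, $c_0(\xi)>0$. Suppose that $c_0(\xi)\to0$ along a sequence of critical points. Then $\|\xi\|\to\infty$ and $\|\xi'-\xi\|=o(\|\xi\|)$. By homogeneity and uniform continuity on annuli, $\nabla\Phi$ varies by $o(\|\xi\|^{q-1})=o(c_0(\xi))$ on $[\xi,\xi']$. Thus
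$$0\le\Phi(\xi')=\big(1-1/q+o(1)\big)c_0(\xi)^2<0,$$
a contradiction.

*An invariant region.* Put $s:=\gamma^{1/(2-q)}>1$ and $\epsilon:=(1/q-\gamma/2)\epsilon_0/4>0$. By (8), every nonzero critical point of $G$ satisfies
$$G(\xi)=-\Big(\frac1q-\frac12\Big)c_0(\xi)^2\le-4\epsilon,\qquad G(s\xi)=-s^q\Big(\frac1q-\frac\gamma2\Big)c_0(\xi)^2\le-4\epsilon.$$
Let $S:=\{G\le-\epsilon\}$ and $U:=\{G<-3\epsilon\}$. The set $S$ is compact, and $c_0>0$ on it.

The open set $U$ is nonempty. Indeed, $\Phi$ takes negative values because $\partial\Phi(0)=\emptyset$, and hence so does $G$. By Claim 1, $G$ has a global minimizer, which is a nonzero critical point.

By compactness, there is $\zeta>0$ such that
$$\xi\in S\ \text{ and }\ \|\nabla G(\xi)\|\le\zeta\quad\Longrightarrow\quad\xi\in U\ \text{ and }\ s\xi\in U.\tag{9}$$

*Rescaling.* Put $r_k:=\rho_k^{-1/(2-q)}$ and $G_k(\xi):=r_k^{-q}\mathcal L_k(r_k\xi)$. Writing $r=r_k$, we have
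$$G_k(\xi)=\Phi(\xi)+r^{-q}f(r\xi)+\tfrac12\Big\|\frac{h(r\xi)}r+r^{1-q}\bar\lambda^k\Big\|^2+\tfrac12\Big\|\Big(\frac{g(r\xi)}r+r^{1-q}\bar\mu^k\Big)_+\Big\|^2.$$
As $r\downarrow0$, this function and its gradient converge to $G$ and $\nabla G$ uniformly on $S$ and uniformly over $\mathcal M$. Also, $c(r\xi)/r\to c_0(\xi)$ uniformly on $S$. For large $\rho_1$, the following therefore hold on $S$ for all $k$:
$$|G_k-G|\le\epsilon/2,\qquad\|\nabla G_k-\nabla G\|\le\zeta/2,\qquad r_k^{1-q}\varepsilon_k\le\zeta/2,\qquad c(r_k\,\cdot)>0.$$

*Induction.* Let $x^0\in r_1U$, and suppose that $x^{k-1}/r_k\in U$. Along the path in (H), divided by $r_k$, we have $G_k<-5\epsilon/2$. At points where $G=-\epsilon$, we have $G_k\ge-3\epsilon/2$. The path therefore stays in $S$, and $\xi^k:=x^k/r_k\in S$.

Step 2 gives $\|\nabla G_k(\xi^k)\|\le r_k^{1-q}\varepsilon_k$, so $\|\nabla G(\xi^k)\|\le\zeta$. The point $x^k/r_{k+1}$ equals $\xi^k$ or $s\xi^k$, and it lies in $U$ by (9). Thus $x^k\in r_kS$ for all $k$.

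If $\rho_k$ were eventually constant, Step 3 would give $c(x^k)\to0$, while $x^k$ remained in a fixed compact set on which $c>0$. Hence $\rho_k\to\infty$, so $r_k\to0$ and $x^k\to0$. □

The value $\gamma=2$ is admissible for every $q$. In Example 1 with $f(x)=y$, the feasible problem is to minimize $y$ on a line, yet these runs converge to $y=0$. The open set that we obtain shrinks as $\rho_1$ grows. We make no claim for $\gamma\ge2/q$ or for solvers that violate (H).

## 4 Conclusions

When $\partial\Phi(x^*)=\emptyset$ and the constraints are smooth inequalities, the absence of $f$ from the horizon condition is shared by the best possible gradient tests. Passing to AKKT sequences does not in general recover it. For isolated singularities with two-sided growth bounds, and under an error bound, the function $\ell$ decides whether the loss is total, partial or avoidable. It is total for all homogeneous singularities of degree in $(0,1)$ that are smooth off the origin. Under the hypotheses of Theorem 5, it also produces spurious attractors of the AL method.

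At minimizers that are not sharp, the information can be recovered from feasible sequences. We do not know whether the AL method can be modified so as to avoid these attractors while keeping its subproblems unconstrained.
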